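# The optimal Cap Discrepancy of Twisted Polar Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar Coordinates consists of the two poles and of regular polygons on equally spaced parallels of the Sphere. The number of vertices of each polygon is the integer nearest to a fixed multiple of its radius. Bakhshizadeh, Kamalinejad and Latifi bounded the directed Discrepancy of this set at the North Pole by $O(t^{-1/2})$, where $t$ is the number of points, and conjectured that no direction is worse. We determine how far the cap Discrepancy can be lowered by changing the number of parallels, the multiple, and the rotations of the polygons. As $t\to\infty$, every choice has Discrepancy at least $(\frac56\,108^{-1/5}-o(1))\,t^{-3/5}$, and a closed formula attains this bound, constant included, for infinitely many $t$. We also prove the North Pole conjecture for all sufficiently large sets and all rotations, without computing how large they must be.

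## 1 Introduction

### 1.1 Polar Coordinates on the Sphere

A simple way to spread points over $\mathbb S^2$ is to choose some parallels and put a regular polygon on each. Katanforoush and Shahshahani [11] proposed such a distribution under the name Polar Coordinates. Bakhshizadeh, Kamalinejad and Latifi [2] studied its Discrepancy, together with a twisted version. We allow all the parameters to vary.

**Definition 1.** Let $n\ge2$ be an integer, $m\ge1$ a real number, and $\tau\in\mathbb R^{n-1}$. For $1\le j<n$ put
$$\theta_j=\frac{\pi j}{n},\qquad n_j=\Big\lfloor \tfrac12+m\sin\theta_j\Big\rfloor .$$
The *orbit* $O_j$ consists of the $n_j$ points with colatitude $\theta_j$ and longitudes $2\pi(k+\tau_j)/n_j$, $0\le k<n_j$. The *Twisted Polar Coordinates* set $P(n,m,\tau)$ is the union of the orbits and the two poles. We call $\tau$ the *twist*.

Its size $t$ satisfies $t\asymp mn$ and $t=2mn/\pi+O(m+n)$. The sets in [2] have $m=\sqrt3\,n$ and two particular twists. (The factor $n$ is missing from the first formula for $n_j$ in [2], but is present in the proof and in the data there.)

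### 1.2 Discrepancy

Let $\mu$ be the surface measure of total mass $1$. All caps are closed.

**Definition 2.** For a set $P$ of $t$ points and a cap $C$, let $\Delta(C)=|P\cap C|-t\mu(C)$. The *cap Discrepancy* ${\rm Dis}(P)$ is the supremum of $|\Delta(C)|/t$ over all caps. The *directed Discrepancy* ${\rm Dis}_{\vec v}(P)$, introduced in [2], is the supremum over caps centered at $\vec v$.

By passing to complements and using upper semicontinuity, $t\,{\rm Dis}_{\vec v}(P)$ is the maximum of $\Delta(C)$ over caps centered at $\pm\vec v$. So upper bounds for $\Delta$ suffice. We write $\vec z=(0,0,1)$ for the North Pole.

### 1.3 Related works

Beck proved that every set has Discrepancy $\gg t^{-3/4}$ [3] and that a random construction achieves $O(t^{-3/4}\sqrt{\log t})$ [4]. For sets given by a formula, the best published bounds that we know have order $t^{-1/2}$. They hold for Fibonacci lattices and digital nets [1], the Diamond ensemble [6], HEALPix [8], and perturbed lattices [7]. The smallest constant among them is $\sqrt{18}$, in [7]. Beltrán, Marzo and Ortega-Cerdà [5] recently reached the order $t^{-3/4}$ for the $L^2$ Discrepancy with polygons on parallels. Their set has $\asymp\sqrt t$ points on the equator, so its cap Discrepancy is $\gg t^{-1/2}$.

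The closest work is [2]. For $m=\sqrt3\,n$, it shows that ${\rm Dis}_{\vec z}=O(t^{-1/2})$ and that $\vec z$ is a local maximum of the directed Discrepancy. Its Conjecture 1 says that this maximum is global, and it reports a computer verification up to $n=125$.

We use several earlier ideas. Polar caps give the lower bound in [6]. A comparison with the measure spread uniformly over the parallels appears in [5]. Cutting a curve into short arcs and approximating their slopes by rationals is classical in lattice point counting; see [10].

### 1.4 Summary of our contribution

Put
$$c_*=\tfrac56\,108^{-1/5}\approx0.3267 .$$
Theorem 1 shows that ${\rm Dis}_{\vec z}\ge(c_*-o(1))t^{-3/5}$ as $t\to\infty$, for all $n$, $m$ and $\tau$. There are two competing obstructions. With few orbits, the gaps between them are wide. With many, the rounding errors in $n_j$ keep one sign for a long time near the equator.

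Theorem 2 gives an explicit sequence of parameters for which ${\rm Dis}\sim c_*t^{-3/5}$. Thus the exponent and the constant are both optimal for this family, and the example improves by a power of $t$ on the bounds in [1, 6, 7, 8].

Theorem 3 concerns $m=\alpha n$ with $\alpha$ fixed and $n$ large. If $\alpha>3/2$, the poles are the only worst directions, whatever the twist. If $\alpha<3/2$, this fails for the zero twist. In particular Conjecture 1 of [2] holds for large $n$, and the sets studied there have Discrepancy $(0.8247\ldots+o(1))\,t^{-1/2}$.

### 1.5 Organization of the paper

Section 2 computes the directed Discrepancy at the North Pole and proves the lower bound. Section 3 gives the matching construction. Section 4 applies the same tools to the conjecture, and Section 5 concludes.

## 2 A lower bound at the North Pole

### 2.1 Background

We write $e(x)=e^{2\pi ix}$ and $\psi(x)=\{x\}-\frac12$, and $\|x\|$ is the distance from $x$ to $\mathbb Z$. For real numbers $x_1,\dots,x_M$, let $\mathcal D$ be the supremum, over arcs $A\subset\mathbb R/\mathbb Z$, of $\big|\#\{j:x_j\in A\}-M|A|\big|$. Moving every $x_j$ by at most $\eta$ changes $\mathcal D$ by at most $2\eta M$. The inequalities of Koksma and Erdős–Turán [12, Ch. 2] give, for every integer $K\ge1$,
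$$\Big|\sum_j\psi(\pm x_j)\Big|\le\mathcal D\ll\frac MK+\sum_{h=1}^K\frac1h\Big|\sum_je(hx_j)\Big|.\tag{1}$$
Van der Corput's test [9, Thm. 2.2] says that if $f$ is real and $|f''|\asymp\lambda$ on an interval of length at most $M$, where $M\ge 1$, then the sum over the integers of that interval satisfies
$$\sum_k e(f(k))\ll M\lambda^{1/2}+\lambda^{-1/2}.\tag{2}$$

Let $E(\theta)$ be the value of $\Delta$ on the cap with center $\vec z$ and angular radius $\theta$, and put
$$D=\sup_\theta|E(\theta)|=t\,{\rm Dis}_{\vec z}(P).$$
Neither depends on the twist. The effect of rounding is described by
$$R(x)=\lfloor x+\tfrac12\rfloor-x,\qquad F(Y)=\int_0^YR(m-y^2)\,dy,\qquad\Gamma(m)=\sup_{Y\ge0}|F(Y)|.$$
Since $R$ has a bounded primitive, $F(Y)=F(\infty)+O(1/Y)$ and $\Gamma(m)\ll1$, uniformly in $m$.

**Lemma 1.** *We have $\Gamma(m)\ge\gamma:=1/(9\sqrt6)$, with equality if $m\in\mathbb Z+\frac16$.*

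*Proof.* Let $m\equiv\beta\pmod 1$ with $-\frac12\le\beta<\frac12$, and put $a=\sqrt{\beta+1/2}$. Then $F(Y)=Y^3/3-\beta Y$ for $Y\le a$. Note that $\gamma<0.046$. There are three cases.

- If $\beta\ge\frac16$, then $|F(\sqrt\beta)|=\frac23\beta^{3/2}\ge\gamma$.
- If $0.1\le a\le\sqrt{2/3}$, then $F(a)=a(3-4a^2)/6$. This concave function of $a$ exceeds $0.049$ at the left endpoint and equals $\gamma$ at the right one.
- If $a<0.1$, then $R(m-y^2)=y^2-a^2-\frac12\le-\frac14$ on $[0.1,0.5]$. So $F(0.1)-F(0.5)\ge0.1>2\gamma$.

Now let $\beta=\frac16$. The local extrema of $F$ on $(0,\infty)$ are at $\sqrt{v_k}$, where $v_k=\frac16+\frac k2$ and $k\ge0$. The first two extreme values are $-\gamma$ and $\gamma$. The successive increments
$$\int_{v_k}^{v_{k+1}}R(\beta-v)\frac{dv}{2\sqrt v}$$
alternate in sign. Their absolute values decrease, since reflection about $v_{k+1}$ preserves $|R(\beta-v)|$ and the weight is decreasing. Hence $|F|\le\gamma$. ∎

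**Lemma 2.** *Suppose that $n\to\infty$ and $n/m^2\to0$. Then, uniformly in $\theta\in[0,\pi]$,*
$$E(\theta)=-m\sin\theta\;\psi(n\theta/\pi)+O(n/\sqrt m)+o(m).\tag{3}$$
*Moreover,*
$$D\sim\frac m2+\frac{\sqrt2}{\pi}\,\Gamma(m)\frac n{\sqrt m}.\tag{4}$$

*Proof.* For $1\le q\le m+\frac12$ define
$$X(q)=\frac n\pi\arcsin\frac{q-1/2}{m}.\tag{5}$$
For integer $q$, we have $n_j\ge q$ exactly when $X(q)\le j\le n-X(q)$.

Fix $\eta>0$ and $h\ge1$. On $[\eta m,(1-\eta)m]$ we have $X''\asymp_\eta n/m^2$. By (2), the sum of $e(hX(q))$ over any subinterval is $O(\sqrt n+m/\sqrt n)=o(m)$. Applying (1), and then letting $K\to\infty$ and $\eta\to0$, we get $\sum_{q\le Q}\psi(-X(q))=o(m)$ uniformly in $Q$.

Let $G(\theta)=\int_\theta^{\pi/2}R(m\sin u)\,du$. For $\theta\le\pi/2$ and $x=n\theta/\pi$,
$$\begin{aligned}\sum_{1\le j\le x}n_j&=\sum_{X(q)\le x}\big(x-X(q)-\psi(x)-\psi(-X(q))\big)\\&=\frac n\pi\big(m(1-\cos\theta)+G(0)-G(\theta)\big)-m\sin\theta\,\psi(x)+o(m).\end{aligned}$$
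In the same way,
$$t=2+\sum_q\big(n-2X(q)-2\psi(-X(q))\big)=\frac{2n}\pi\big(m+G(0)\big)+o(m).$$
The polar cap has measure $(1-\cos\theta)/2$, so
$$E(\theta)=-m\sin\theta\,\psi(x)+B(\theta)+o(m),\qquad B(\theta)=\frac n\pi\big(G(0)\cos\theta-G(\theta)\big).\tag{6}$$
Since $E(\pi-\theta)=-E(\theta-0)$, it is enough to consider $\theta\le\pi/2$.

Put $Y^2=m(1-\sin\theta)$. The substitution $v=m(1-\sin u)$ gives
$$G(\theta)=\int_0^{Y^2}\frac{R(m-v)\,dv}{\sqrt{v(2m-v)}}=\sqrt{2/m}\;F(Y)+O(1/m).$$
Here we used that $(v(2m-v))^{-1/2}-(2mv)^{-1/2}$ is increasing and $O(1/m)$ on $(0,m]$. Therefore
$$B(\theta)=\frac n\pi\sqrt{2/m}\,\big(F(\infty)\cos\theta-F(Y)+o(1)\big).$$

If $\pi/2-\theta>m^{-1/4}$, then $F(Y)=F(\infty)+o(1)$, and the bracket has absolute value at most $\Gamma(m)+o(1)$. If $\pi/2-\theta\le m^{-1/4}$, the bracket is $-F(Y)+o(1)$. In this range $Y$ covers an interval $[0,Y_0]$ with $Y_0\asymp m^{1/4}$, so the supremum of the absolute value is $\Gamma(m)+o(1)$. This proves (3) and the upper bound in (4).

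In the second range we also have $\sin\theta=1-o(1)$. On an interval of length $\pi/n$, the function $B$ changes by $O(1)$, while $\psi(n\theta/\pi)$ takes every value in $[-\frac12,\frac12)$. So the two main terms of (6) can be nearly extremal with the same sign, which gives the lower bound. ∎

### 2.2 The bound

**Theorem 1.** *As $t\to\infty$, uniformly over all $n$, $m$ and $\tau$,*
$${\rm Dis}(P(n,m,\tau))\ge{\rm Dis}_{\vec z}(P(n,m,\tau))\ge(c_*-o(1))\,t^{-3/5}.$$

*Proof.* It suffices to consider a sequence with $t\to\infty$ and ${\rm Dis}_{\vec z}\le t^{-3/5}$. We first show that Lemma 2 applies to it.

The parallels cut the Sphere into $n$ empty open zones, so ${\rm Dis}_{\vec z}\ge1/(2n)$. Hence $n\gg t^{3/5}$ and $m\ll t^{2/5}$. In particular $n/\sqrt m\to\infty$.

For $\pi/2-m^{-1/2}\le\theta_j\le\pi/2$, the sequence $n_j$ is monotone and takes at most two values. It is therefore constant for $\theta_j$ in some interval $(\theta-\delta,\theta+\delta]\subset[0,\pi/2]$, where $\delta\gg m^{-1/2}$ is a multiple of $\pi/n$. The two halves of this zone contain equally many points, so
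$$4D\ge|E(\theta+\delta)-2E(\theta)+E(\theta-\delta)|=t\cos\theta\,(1-\cos\delta)\ge t\sin\delta\,(1-\cos\delta)\gg tm^{-3/2}.$$
Hence $m\gg t^{2/5}$ and $n\ll t^{3/5}$, so $n/m^2\to0$.

Lemmas 1 and 2, with $t\sim2mn/\pi$, now give
$${\rm Dis}_{\vec z}\ge(1-o(1))\Big(\frac m{2t}+\frac1{18\sqrt3\,m^{3/2}}\Big).$$
The bracket is smallest when $t=6\sqrt3\,m^{5/2}$. Its value there is $5m/(6t)=c_*t^{-3/5}$. ∎

## 3 An optimal twist

### 3.1 Background

Let $C$ be a cap of angular radius $r\in(0,\pi)$ whose center has colatitude $b\in(0,\pi)$. Its boundary runs between the colatitudes $\theta_-=|b-r|$ and $\theta_+=\min(b+r,2\pi-b-r)$, and
$$\theta_+-\theta_-=2\min(b,r,\pi-b,\pi-r).\tag{7}$$
Let $w(\theta)$ be the fraction of the parallel at colatitude $\theta$ that lies in $C$. It is continuous on $(0,\pi)$ and constant on each side of $(\theta_-,\theta_+)$. Inside this interval, the law of cosines gives $\cos\pi w=U$, where
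$$U(\theta)=\frac{\cos r-\cos b\cos\theta}{\sin b\sin\theta},\qquad1-U^2=\frac{(\cos\theta_--\cos\theta)(\cos\theta-\cos\theta_+)}{\sin^2b\,\sin^2\theta}.\tag{8}$$
The total error made within the orbits is
$$S(C)=\sum_{\theta_-<\theta_j<\theta_+}\big(|O_j\cap C|-n_jw(\theta_j)\big).$$

**Lemma 3.** *Uniformly in $C$, the following hold.*

(a) *$\int_{\theta_-}^{\theta_+}|w'|\,d\theta\le1$.*

(b) *$w^{(k)}(\theta)\ll_kd(\theta)^{-k}$ on $(\theta_-,\theta_+)$, where $d(\theta)=\min(\theta-\theta_-,\theta_+-\theta)$.*

(c) *$\Delta(C)=S(C)-\int_{\theta_-}^{\theta_+}Ew'\,d\theta+O(1)$. In particular, $\Delta(C)\le D+S(C)+O(1)$.*

*Proof.* (a) The sign of $U'$ is that of $\cos b-\cos r\cos\theta$. If $|\cos b|\ge|\cos r|$, then $w$ is monotone. Otherwise $U$ has constant sign, so $w$ stays on one side of $\frac12$, and $w$ has at most two monotone pieces.

(b) With $s=(b+r+\theta)/2$, the half-angle formula reads
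$$\tan^2\frac{\pi w}2=\frac{\sin(s-b)\sin(s-\theta)}{\sin s\,\sin(s-r)}.$$
The four arguments have slopes $\pm\frac12$ in $\theta$ and stay in $(0,\pi)$ throughout the interval. Each is therefore at least $d(\theta)/2$ away from $0$ and $\pi$. So $w=\frac2\pi\arctan(\exp\Lambda)$, where $\Lambda^{(k)}\ll_kd(\theta)^{-k}$ for $k\ge1$. All derivatives of $\arctan(\exp x)$ are bounded, and the chain rule gives the claim.

(c) The poles and the orbits tangent to $\partial C$ contribute errors $O(1)$. Thus $\Delta(C)-S(C)=\int_{(0,\pi)}w\,dE+O(1)$. Integrate by parts, using $|E(0)|=|E(\pi-0)|=1$, and apply (a). ∎

### 3.2 The construction

By Lemma 3(c), we need a twist for which $S(C)=o(m)$ for every cap. Call a maximal run of indices with the same $n_j$ a *block*. There are about $2m$ blocks, so a bounded error in each block would not be enough. The first term of the following twist makes the error of a typical block small. The second makes the errors of nearby blocks cancel.

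**Definition 3.** For $m\in\mathbb Z+\frac16$ with $m>1$, let
$$n=\lfloor3\sqrt3\,\pi m^{3/2}\rfloor,\qquad L=\lfloor n^{11/30}\rfloor,$$
and let $p$ be the least odd prime with $p\ge n^{1/60}$. Put $P_m^*=P(n,m,\tau)$, where
$$\tau_j=\sqrt2\;j\Big\lfloor\frac jL\Big\rfloor+\frac{n_j^2}p.$$

The next lemma shows that the slopes of the first term rarely resonate with the boundary of a cap. For an integer $K\ge1$, let
$$\rho(y)=\min\Big(1,\frac1{K\|y\|}\Big).$$
A sum of $e(yj)$ over $O(K)$ consecutive integers is $O(K\rho(y))$.

**Lemma 4.** *Let $\ell\ge1$ be an integer and let $|\omega+\sqrt2|\le1/(\ell K^2)$. Suppose that $y_i=c+i\omega+O(K^{-2})$ for $i$ in a set of at most $K$ consecutive integers. Then, for every $\varepsilon>0$,*
$$\sum_i\ \sum_{\substack{1\le h\le K\\\ell\mid h}}\frac{\rho(hy_i)}h\ll_\varepsilon K^\varepsilon\ell^{-1/2}.$$

*Proof.* Since $\rho(y+O(1/K))\asymp\rho(y)$, we may assume that $y_i=c+i\omega$. Let $1/K\le\eta\le1$.

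We claim that an interval of length $1/\eta$ contains $O(\sqrt\ell)$ integers $k$ with $\|k\ell\omega\|\le2\eta$. The difference $k'$ of two such integers gives an integer point $(k',a)$ in the parallelogram
$$|k'|\le1/\eta,\qquad|k'\ell\sqrt2-a|\le5\eta,$$
which has area $20$. If its integer points are not collinear, there are $O(1)$ of them by Pick's theorem. Otherwise they are the points $v(k_0,a_0)$ with $|v|\le V$, and we may assume that $k_0,V\ge1$. Since $q\|q\sqrt2\|\gg1$ for positive integers $q$,
$$1/\ell\ll k_0\,|k_0\ell\sqrt2-a_0|\le5/V^2.$$
This proves the claim.

Now let $1\le Q\le K$, and count the pairs $(k,i)$ with $Q\le k<2Q$ and $\|\ell ky_i\|\le\eta$. For each $k$, subtract the least admissible $i$ from the others. The count is then at most
$$O(Q)+\#\{(k,i'):Q\le k<2Q,\ 1\le i'<K,\ \|ki'\ell\omega\|\le2\eta\}.$$
By the divisor bound and the claim, applied to the product $ki'\le2QK$, this is $O(K^\varepsilon\sqrt\ell\,QK\eta)$.

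Finally, write $h=\ell k$ and split $k$ and $\|hy_i\|$ into dyadic ranges. The range indexed by $(Q,\eta)$ has weight $O(1/(\ell QK\eta))$, and there are $O(\log^22K)$ ranges. ∎

### 3.3 Discrepancy of the construction

**Theorem 2.** *As $m\to\infty$ through $\mathbb Z+\frac16$,*
$${\rm Dis}(P_m^*)=(c_*+o(1))\,t^{-3/5}.$$

*Proof.* Lemmas 1 and 2 give $D\sim m/2+m/3$. Also $t\sim6\sqrt3\,m^{5/2}$, so $D\sim c_*t^{2/5}$. Since $m\asymp n^{2/3}$, Lemma 3(c) reduces the theorem to the uniform estimate
$$S(C)\ll_\varepsilon n^{2/3-1/120+\varepsilon}.\tag{9}$$
We take $n$ large, and note that $mL/n\asymp p^2\asymp n^{1/30}$.

*Step 1: cutting the boundary.* Let $2\pi\lambda$ be the longitude of the center of $C$, and put $g_\pm(x)=\lambda\pm\frac12w(\pi x/n)$. If $n_j\ge1$, the $j$-th term of $S(C)$ equals
$$-\psi\big(n_jg_+(j)-\tau_j\big)-\psi\big(\tau_j-n_jg_-(j)\big).$$
Let $g$ be either of $g_\pm$, and put $f_j=n_jg(j)-\tau_j$. Write $\mathcal D(J)$ for the quantity $\mathcal D$ of the numbers $f_j$, $j\in J$. By (1), it suffices to partition the indices into sets $J$ and bound $\sum\mathcal D(J)$.

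Discard the indices within $n^{13/20}$ of the set $Z=\{n\theta_-/\pi,\ n\theta_+/\pi,\ n/2\}$. This removes all empty orbits. The remaining indices lie in $O(\log n)$ disjoint intervals $I$. Each has length at most $N$ and distance at least $N$ from $Z$, for some $N\in[n^{13/20},n]$.

Fix such an $I$. On it, $n_j$ is monotone and $g^{(k)}\ll_k N^{-k}$ by Lemma 3(b). After discarding at most $2L$ more indices, we split $I$ into the pieces $J_i=[iL,(i+1)L)\cap\mathbb Z$. Each piece meets $O(p^2)$ blocks. All the discarded indices together contribute $O(n^{13/20})$, which is acceptable in (9).

*Step 2: the slopes.* Put
$$K=\lfloor Nn^{-3/5}\rfloor,\qquad\sigma(x)=m\sin(\pi x/n)\,g'(x),\qquad y_i=\sigma(iL)-\sqrt2\,i.$$
Then $\sigma'\ll m/N^2$ and $\sigma''\ll m/N^3$ on $I$. Our parameters satisfy
$$KL\le N,\qquad\frac{mL}{N^2}\ll\frac{n^{-1/6}}{K^2},\qquad\frac{m(KL)^2}{N^3}\ll\frac1{K^2}.\tag{10}$$
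By Taylor's formula and (10), Lemma 4 applies to any run of at most $K$ pieces, with $\ell\in\{1,p\}$. Here $\omega=L\sigma'(i_0L)-\sqrt2$, where $J_{i_0}$ is the first piece of the run. Summing over the runs gives
$$\sum_iW_\ell(i)\ll\frac{n^\varepsilon N}{KL\sqrt\ell},\qquad\text{where }W_\ell(i)=\sum_{h\le K,\ \ell\mid h}\frac{\rho(hy_i)}h.\tag{11}$$

*Step 3: the case $N<n^{29/30}$.* Cut $J_i$ into $O(L/K+mL/n)$ segments of length at most $K$, on each of which $n_j$ has a constant value $q$. Since $q=m\sin(\pi iL/n)+O(mL/n)$, on such a segment
$$qg'(x)-\sqrt2\,i=y_i+O(mL/N^2)=y_i+O(K^{-2}).$$
So $f_j=\text{const}+y_ij+O(1/K)$ there. Applying (1) to the linear part shows that the segment has $\mathcal D\ll1+KW_1(i)$. By (11),
$$\sum_i\mathcal D(J_i)\ll n^\varepsilon\Big(\frac NK+\frac{mN}n\Big)\ll n^{19/30+\varepsilon},$$
which is acceptable.

*Step 4: the case $N\ge n^{29/30}$.* Now we linearize on the whole of $J_i$:
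$$f_j=\text{const}+n_jg(iL)-\frac{n_j^2}p+y_ij+O(mL^2/N^2).$$
The error is $O(1/K)$, because $KmL^2/N^2\ll n^{4/5}/N$. Hence
$$\mathcal D(J_i)\ll\frac LK+\sum_{h\le K}\frac{|\Sigma_h|}h,\qquad\Sigma_h=\sum_{j\in J_i}e\Big(h\Big(n_jg(iL)-\frac{n_j^2}p+y_ij\Big)\Big).\tag{12}$$
To estimate $|\Sigma_h|$ we may assume that the indices are below $n/2$, since the substitution $j\mapsto n-j$ only changes the sign of $y_i$.

With $X$ as in (5), the block on which $n_j=q$ is
$$A_q=\big[\lceil X(q)\rceil,\lceil X(q+1)\rceil\big)\cap\mathbb Z.$$
Let $q$ be a real number within $2p$ of the range of $n_j$ on $J_i$. Since $I$ is at distance at least $N$ from $n/2$, we have $1-(q-\frac12)/m\gg n^{-1/15}$. Therefore
$$X'(q)\ll n^{11/30}\ll K,\qquad0<X''(q)\ll n^{-7/30}.\tag{13}$$
Each block, or part of a block, thus contributes $O(K\rho(hy_i))$. So for every $h$,
$$\Sigma_h\ll p^2K\rho(hy_i).\tag{14}$$

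We improve this when $p\nmid h$. Set aside the first and last blocks, which may be incomplete. By (13), $X'$ varies by $O(n^{-1/5})=O(p^{-2})$ over the range of $q$. Dirichlet's theorem, applied to one value of $X'$, gives integers $1\le u<p$ and $a$ such that, throughout this range,
$$X(q+u)-X(q)=a+O(1/p).$$

Split the $O(p^2)$ values of $q$ into $O(p)$ progressions $q=q_1+uv$, each with at most $p$ terms. Along one of them, $X(q)-av$ and $X(q+1)-av$ are convex functions of $v$ with oscillation $O(1)$. Their ceilings therefore change only $O(1)$ times. Cutting at these changes leaves $O(p)$ progressions, on each of which
$$A_{q_1+uv}=A_{q_1}+av.$$

The contribution of such a progression to $\Sigma_h$ factors. Its absolute value is
$$\Big|\sum_{j\in A_{q_1}}e(hy_ij)\Big|\cdot\Big|\sum_{0\le v<V}e\Big(\kappa v-\frac{hu^2v^2}p\Big)\Big|$$
for some real $\kappa$ and some $V\le p$. The first factor is $O(K\rho(hy_i))$. Expanding the square of the second bounds that square by
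$$p+\sum_{k=1}^{p-1}\|2hu^2k/p\|^{-1}\ll p\log p,$$
since $p\nmid2hu^2$. Including the two blocks set aside, we obtain
$$\Sigma_h\ll p^{3/2}(\log p)\,K\rho(hy_i)\qquad(p\nmid h).\tag{15}$$

Insert (15) in (12), using (14) for the multiples of $p$. By (11),
$$\sum_i\mathcal D(J_i)\ll\frac NK+K\sum_i\big(p^{3/2}(\log p)W_1(i)+p^2W_p(i)\big)\ll n^{3/5}+n^{2\varepsilon}p^{3/2}\frac NL.$$
This is $O(n^{79/120+2\varepsilon})$. Summing over the $O(\log n)$ intervals $I$ proves (9). ∎

**Remark 1.** The saving in (9) is small, and we have not optimized it. Theorem 2 makes no claim about sets of practical size.

## 4 An application

### 4.1 Arbitrary twists

We return to the proportions used in [2] and take $m=\alpha n$, with $\alpha>0$ fixed. Lemma 2 gives $D\sim\alpha n/2$. The trivial bound $S(C)\le n$ is too weak for the conjecture, because $\sqrt3/2<1$. The next lemma replaces it.

**Lemma 5.** *If $m=\alpha n$ and $n\to\infty$, then $S(C)\le(\frac34+o(1))n$, uniformly in $C$ and $\tau$.*

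*Proof.* Put $x_j=n_jw(\theta_j)$. For any twist, $|O_j\cap C|\le\lfloor x_j\rfloor+1$. So the $j$-th term of $S(C)$ is at most $1-\{x_j\}$.

Suppose that $S(C)\ge(\frac34+\delta)n$ along a sequence, with $\delta>0$. Then eventually $\theta_+-\theta_-\ge3\pi/4$. By (7), we may assume that $(b,r)$ converges in $(0,\pi)^2$. Let $w_*$ and $\theta_\pm^*$ belong to the limit, and fix a compact interval $I\subset(\theta_-^*,\theta_+^*)$. Then $w\to w_*$ in $C^2(I)$.

For an odd integer $h$ and any integer $l$, the analytic function $(hw_*+l)\sin\theta$ is not affine on $(\theta_-^*,\theta_+^*)$. Indeed, if one of $\theta_\pm^*$ lies in $(0,\pi)$, then $1-U^2$ has a simple zero there by (8), so $w_*'$ is unbounded near it. Otherwise the limit has $b=r=\pi/2$, and $hw_*+l=h/2+l$ is a nonzero constant.

The second derivative of this function thus has finitely many zeros in $I$. Put $s_j=m\sin\theta_j$, and apply (2) outside small neighborhoods of these zeros. For every interval $I'\subset I$ we get
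$$\sum_{\theta_j\in I'}e\big((hw(\theta_j)+l)s_j\big)=o(n).\tag{16}$$
The same holds for $h=0$ and $l\ne0$. So the $s_j$ with $\theta_j\in I'$ become equidistributed modulo $1$.

For odd $h$, write
$$e(hx_j)=e\big(hw(\theta_j)s_j\big)\,e\big(hw(\theta_j)R(s_j)\big).$$
Given $\eta>0$, cut $I$ into finitely many intervals so short that replacing $w(\theta_j)$ by a constant $c$ changes the second factor by at most $\eta$, for large $n$. On each, approximate the periodic function $e(hcR(\cdot))$ within $\eta$ in $L^1$ by a trigonometric polynomial. By equidistribution, these replacements change $\sum_{\theta_j\in I}e(hx_j)$ by $O(\eta n)+o(n)$. What remains is $o(n)$ by (16).

Every weak limit $\nu$ of the distributions of the $x_j$ modulo $1$, for $\theta_j\in I$, therefore has vanishing odd Fourier coefficients. So $\nu$ is invariant under translation by $\frac12$. Since $\{x\}+\{x+\frac12\}\ge\frac12$, we get $\int\{x\}\,d\nu\ge\frac14$. The function $\{x\}$ is lower semicontinuous on $\mathbb R/\mathbb Z$, and hence
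$$\limsup\frac{S(C)}n\le\frac34\cdot\frac{|I|}\pi+\frac{\theta_+^*-\theta_-^*-|I|}\pi.$$
Letting $I$ exhaust $(\theta_-^*,\theta_+^*)$ gives a contradiction. ∎

By (3) and Lemma 3, when $m=\alpha n$ we have
$$\Delta(C)=S(C)+mT(C)+o(n),\qquad T(C)=\int_{\theta_-}^{\theta_+}\sin\theta\;\psi(n\theta/\pi)\,w'(\theta)\,d\theta.\tag{17}$$
Note that $|T(C)|\le\frac12$.

**Lemma 6.** *Along any sequence of caps with $n\to\infty$, the following hold.*

(a) *If $\theta_+-\theta_-$ is bounded away from $0$, then $T(C)\to0$.*

(b) *If $T(C)\to\frac12$, then $r\to\pi/2$ and $n(\theta_+-\theta_-)\to0$.*

*Proof.* Parametrize half of $\partial C$ by $\phi\in[0,\pi]$, with $\cos\theta=\cos b\cos r+\sin b\sin r\cos\phi$. The horizontal component of the length element is at most the length element itself:
$$\pi\sin\theta\,|dw|\le\sin r\,d\phi.\tag{18}$$

(a) Here $\sin b\sin r\gg1$. By (18), the part of the integral with $d(\theta)\le\eta$ is $O(\sqrt\eta)$. The rest is $O_\eta(1/n)$, by integration by parts and Lemma 3(b). Let $n\to\infty$ and then $\eta\to0$.

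(b) By (18),
$$|T(C)|\le\frac{\sin r}\pi\int_0^\pi\Big(\frac12-\Big\|\frac{n\theta(\phi)}\pi\Big\|\Big)d\phi,$$
so $\sin r\to1$. Suppose that $n(\theta_+-\theta_-)\ge c>0$ along a subsequence. Let $H$ be the middle half of $[\theta_-,\theta_+]$. Then $\|n\theta/\pi\|\ge c'$ on at least half of $H$, where $c'>0$ depends only on $c$. On $H$, concavity of the sine gives
$$\Big|\frac{d\theta}{d\phi}\Big|\le\frac{\cos\theta_--\cos\theta_+}{2\sin\theta}\le2(\theta_+-\theta_-).$$
So $\|n\theta(\phi)/\pi\|\ge c'$ on a set of $\phi$ of measure at least $\frac18$. This contradicts $T(C)\to\frac12$. ∎

### 4.2 The North Pole conjecture

**Theorem 3.** *Fix $\alpha>0$, and let $P=P(n,\alpha n,\tau)$.*

(a) *If $\alpha>3/2$, there is $n_0(\alpha)$ such that ${\rm Dis}_{\vec v}(P)<{\rm Dis}_{\vec z}(P)$ for all $n\ge n_0(\alpha)$, all twists $\tau$, and all $\vec v\ne\pm\vec z$. Consequently*
$${\rm Dis}(P)=\big(\sqrt{\pi\alpha/8}+o(1)\big)\,t^{-1/2}.$$

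(b) *If $\alpha<3/2$ and $\tau=0$, then ${\rm Dis}_{(0,1,0)}(P)>{\rm Dis}_{\vec z}(P)$ for all large $n$.*

*Proof.* (a) Suppose not. Then for arbitrarily large $n$ there are a twist and a cap $C$, not centered at a pole, with $\Delta(C)\ge D\sim m/2$. Clearly $0<r<\pi$. Reflection in the equator only changes the twist, so we may assume that $b\le\pi/2$. We may also assume that $\theta_+-\theta_-$ converges.

If the limit is positive, then (17) and Lemmas 5 and 6(a) give $\Delta(C)\le(\frac34+o(1))n<D$. So the limit is $0$. Then $\partial C$ crosses $o(n)$ of the parallels, so $S(C)=o(n)$, and (17) forces $T(C)\to\frac12$. By Lemma 6(b) and (7), we have $r\to\pi/2$ and $nb\to0$. Thus $\theta_\pm=r\pm b$, and at most one $\theta_j$ lies in $[r,r+b]$.

If none does, then $P\cap C$ lies in the polar cap of radius $r$, which has the same area as $C$. So $\Delta(C)\le E(r)$. Since $E$ is strictly decreasing near $r$, we have $E(r)<D$.

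If $\theta_j\in[r,r+b]$, then
$$U(\theta_j)\ge\frac{\cos r\,(1-\cos b)}{\sin b\,\sin\theta_j}=o(1),$$
so $w(\theta_j)\le\frac12+o(1)$. Hence $C$ misses at least $(\frac12-o(1))m$ points of $O_j$, and it contains no point of $P$ further south. Its measure differs from that of the polar cap of radius $\theta_j$ by at most $b$, and $tb=o(m)$. Therefore
$$\Delta(C)\le E(\theta_j)-(\tfrac12-o(1))m<D.$$

Both cases contradict the choice of $C$. The asymptotic formula follows from $D\sim\alpha n/2$ and $t\sim2\alpha n^2/\pi$.

(b) By (2), the numbers $\frac12m\sin\theta_j$ become equidistributed modulo $1$. So $n_j$ is even for $(\frac12+o(1))n$ indices, and only $O(1)$ orbits are empty. When $\tau=0$, each nonempty orbit has a point at longitude $0$, and another at longitude $\pi$ if $n_j$ is even. The plane $y=0$ thus contains $(\frac32+o(1))n$ points. One of the two hemispheres it bounds has $\Delta\ge(\frac34+o(1))n>D$. ∎

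**Remark 2.** Some restriction on $n$ is necessary for $\alpha=\sqrt3$, although $n=2$ is among the cases reported as checked in [2]. For $n=2$, Definition 1 gives the poles and an equatorial triangle, and ${\rm Dis}_{\vec z}=\frac3{10}$. The plane through $\vec z$ and two vertices of the triangle is at distance $1/\sqrt5$ from the origin. The smaller cap it cuts off has $\Delta/t=\frac1{10}+\frac1{2\sqrt5}>\frac3{10}$.

## 5 Conclusion

With the proportions of [2] and $n$ large, the twist has no effect on the cap Discrepancy, which is asymptotic to $(\sqrt3\,\pi/8)^{1/2}t^{-1/2}$. With free proportions, the best possible asymptotic value is $\frac56\,108^{-1/5}t^{-3/5}$, and an explicit twist attains it. To come closer to Beck's bound, one must change the latitudes or the rounding rule. We have not computed $n_0(\sqrt3)$, so finitely many cases of the conjecture beyond the computations of [2] may remain open. The critical value $\alpha=3/2$ is also left undecided.
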